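\documentclass[10pt]{article}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,mathptmx}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\toD}{\stackrel{D}{\rightarrow}}
\newcommand{\toP}{\stackrel{P}{\rightarrow}}
\newcommand{\one}{\mathbf{1}}
\newenvironment{pf}{\noindent\emph{Proof.}}{\hfill$\Box$\medskip}

\title{Identity Tests for High Dimensional Data without RMT}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give short proofs of the two central limit theorems of Wang, Yang, Miao and
Cao (J. Multivariate Anal. \textbf{118} (2013) 128--137), on the corrected
likelihood ratio test (CLRT) and the Ledoit--Wolf (LW) test for an identity
covariance matrix. The assumptions are the original ones: the mean is unknown,
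the data may be discrete, and only four moments are finite. Both statistics
reduce to a martingale of traceless quadratic forms. The one fact about random
projections which the CLRT requires follows in a few lines from symmetry and the
Efron--Stein inequality. No result of random matrix theory (RMT) is used.
\end{abstract}

\section{Introduction}
Let $X_1,\dots,X_n$ be an independent sample from a $p$-dimensional population
with covariance matrix $\Sigma_p$, and consider the problem
\begin{equation}\label{h0}
H_0:~\Sigma_p=I_p\quad\text{against}\quad H_1:~\Sigma_p\neq I_p
\end{equation}
when $y_n=p/n\to y\in(0,\infty)$. For Gaussian populations, \citet{Bai09}
corrected the likelihood ratio test for $y<1$ (CLRT), and \citet{lw} gave a test
valid for every $y$ (LW test). \citet{Wang13} found the null limits of both
statistics for non-Gaussian data with an unknown mean and a finite fourth moment.

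Their proofs evaluate the contour integrals in the central limit theorem (CLT)
of \citet{Pan14} for linear spectral statistics, which builds on \citet{Bai04}
and \citet{Pan08}. The substitution principle of \citet{Zheng15} shortens this
calculation. On either route the probabilistic work lies in the general CLT,
whose proof needs truncation, bounds on the extreme eigenvalues, and the
convergence and tightness of a resolvent process.

A more direct approach to determinants is the method of perpendiculars of
\citet{Girko98}: factor the determinant by Gram--Schmidt, expand the logarithms
and apply a martingale CLT. It was developed by \citet{NV14}, \citet{Bao15},
\citet{WHP18} and \citet{HP24}; see \citet{Liu26} for recent results. Two papers
are closest to our problem. \citet{Dor23} applies the method to two other
likelihood ratio tests, for continuous distributions with known mean and
$4+\delta$ moments. \citet{PHK24} obtain the joint limit of a log-determinant
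and a trace under four moments, using truncation and the CLT of \citet{Bai04}.
For non-Gaussian data the method has two costly steps. One must control the
diagonal entries of the Gram--Schmidt projections, which is usually done through
the inverse or the resolvent of a sample covariance matrix (see also
\citealp{AY17}). One must also control the logarithm near zero and its Taylor
remainder, which leads to smoothing, truncation and estimates of higher moments.

In this work we keep Girko's factorization and expansion, and simplify both
steps. For the first, adding one vector changes a projection by a projection of
rank at most one, whose diagonal has mean squared length $O(1/n)$. The
Efron--Stein inequality then bounds the variances of the diagonal entries, and
their means are equal by symmetry. This argument, which we have not seen
elsewhere, inverts no matrix and is unaffected by centering or by loss of rank.
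For the second, we use only that the squares of normalized quadratic forms are
uniformly integrable. This one fact gives the Lindeberg condition, the
nonsingularity of the sample covariance matrix, the law of large numbers for the
quadratic Taylor term and the bound on the remainder. The same lemmas on
quadratic forms cover the LW test. There we use the familiar martingale of a
degenerate $U$-statistic \citep{Hall84}, indexed by the variables as in
\citet{Schott05}.

Section 2 states the model and the two theorems, and Section 3 concludes. The
Appendix contains three lemmas and the proofs of the theorems. Since the tests
are unchanged, we refer to \citet{Wang13} for simulations.

\section{Main Results}
The data follow the model
\begin{equation}\label{data}
X_i=\Sigma_p^{1/2}Y_i+\mu,\qquad i=1,\dots,n.
\end{equation}
Here $\mu\in\mathbb{R}^p$ is arbitrary, and the entries of the $p\times n$
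matrix $(Y_1,\dots,Y_n)$ are independent copies of a real random variable $\xi$
with $E\xi=0$, $E\xi^2=1$ and $E\xi^4=3+\Delta<\infty$. With $\bar X$ the sample
mean, put
\[
S_n=\frac1{n-1}\sum_{i=1}^n(X_i-\bar X)(X_i-\bar X)'.
\]
The CLRT and LW statistics of \citet{Wang13} are
\begin{align*}
L_n&=\frac1p\tr S_n-\frac1p\log\det S_n-1,\\
W_n&=\frac1p\tr(S_n-I_p)^2-\frac{p}{n-1}\Big(\frac1p\tr S_n\Big)^2-\kappa_n,
\qquad \kappa_n=\frac{(1+\Delta)(n-2)(n-1)-2}{n(n-1)^2},
\end{align*}
where $L_n=+\infty$ if $S_n$ is singular. The following are their Theorems 2.1
and 2.2.

\begin{thm}\label{lrt}
If $H_0$ holds and $y_n\to y\in(0,1)$, then
\[
p\big(L_n-1-(1/y_n-1)\log(1-y_n)\big)\toD\mathcal{N}(m,v),
\]
with $m=y(\Delta/2-1)-\frac32\log(1-y)$ and $v=-2y-2\log(1-y)$.
\end{thm}

The proof splits $pL_n$ into a martingale, a sum governed by a law of large
numbers, and a constant; see (\ref{split}). The first part gives $v$, and the
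other two give $m$ and the centering. The unknown mean is handled by starting
Gram--Schmidt from the vector $(1,\dots,1)'$.

\begin{thm}\label{mo}
If $H_0$ holds and $y_n\to y\in(0,\infty)$, then
\[
pW_n\toD\mathcal{N}(0,4y^2).
\]
\end{thm}

Here the terms involving a single variable cancel $p\kappa_n$ in the limit, and
the terms involving a pair of variables form an exact martingale; see
(\ref{splitW}).

\section{Conclusions}
Both null limits follow from the martingale CLT and the variance formula
(\ref{var}) for a quadratic form. In that formula $\Delta$ multiplies only the
squared diagonal entries. The martingales of both tests have matrices with
negligible diagonals, which explains why the kurtosis shifts the centering but
leaves the limiting variances unchanged. The argument is specific to these two
statistics. It does not give the CLT for general linear spectral statistics, nor
the log-determinant at $y=1$ treated in several of the papers cited above.

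\section{Appendix}
\subsection{Preliminary results}
Assume $H_0$. Let $x_1,\dots,x_p\in\mathbb{R}^n$ be the \emph{rows} of
$(Y_1,\dots,Y_n)$, written as column vectors, and let $E_k$ denote conditional
expectation given $x_1,\dots,x_k$. Put $N=n-1$, $\one=(1,\dots,1)'$ and
$H=I_n-\one\one'/n$. Then $H$ is an orthogonal projection of rank $N$, every
diagonal entry of $H/N$ equals $1/n$, and the entries of $S_n$ are
\[
s_{jk}=x_j'Hx_k/N.
\]
We write $|b|$ for the length of a vector, and for a matrix $A=(a_{ij})$ we put
\[
\|A\|^2=\sum_{i,j}a_{ij}^2,\qquad \|A\|_d^2=\sum_i a_{ii}^2 .
\]
Throughout, $n$ is large, constants $C$ do not depend on $n$ or $k$, sums and
maxima over $k$ run from $1$ to $p$, and $E[Z;B]$ is the expectation of $Z$
restricted to the event $B$.

We use three textbook results.
\begin{itemize}
\item \emph{Martingale CLT} \citep[Corollary 3.1 and the remarks following
it]{HH80}. Let $(D_k)$ be a triangular array of square integrable martingale
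differences. If $\sum_kE_{k-1}D_k^2\toP\sigma^2$, a positive constant, and
$\sum_kE_{k-1}[D_k^2;|D_k|>\delta]\toP0$ for every $\delta>0$, then
$\sum_kD_k\toD\mathcal{N}(0,\sigma^2)$.
\item \emph{Burkholder's inequality} \citep[Theorem 2.10]{HH80}, followed by the
triangle inequality. For martingale differences $d_i$,
\begin{equation}\label{burk}
\Big\|\sum_id_i\Big\|_{L^4}^2\le C\Big\|\sum_id_i^2\Big\|_{L^2}
\le C\sum_i\|d_i\|_{L^4}^2 .
\end{equation}
\item \emph{The Efron--Stein inequality} (\citealp{ES81};
\citealp[Theorem 3.1]{BLM13}). If $Z,Z_1,\dots,Z_k$ are square integrable
functions of $k$ independent variables and $Z_j$ does not depend on the $j$th
one, then $\Var Z\le\sum_{j=1}^kE(Z-Z_j)^2$.
\end{itemize}

The first lemma concerns a single quadratic form. Formula (\ref{var}) is well
known, and (\ref{ui}) comes from the standard device of splitting a variable
into a bounded part and a part which is small in $L^2$.

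\begin{lem}\label{one}
Let $x=(\xi_1,\dots,\xi_n)'$ consist of independent copies of $\xi$. For a fixed
vector $b$ we have $E(b'x)^4\le C|b|^4$. For a fixed symmetric matrix $A$, the
variable $Q=x'Ax-\tr A$ has mean zero and satisfies
\begin{gather}
EQ^2=2\|A\|^2+\Delta\|A\|_d^2\le C\|A\|^2,\label{var}\\
E[Q^2;|Q|>\delta]\le\|A\|^2\,\omega(\|A\|/\delta)\qquad(\delta>0),\label{ui}
\end{gather}
where $\omega$ is a bounded nondecreasing function, depending only on the law of
$\xi$, with $\omega(t)\to0$ as $t\to0$.
\end{lem}

\begin{pf}
The bound for $b'x$ is a case of (\ref{burk}). Write
\[
Q=\sum_ia_{ii}(\xi_i^2-1)+V,\qquad V=2\sum_j\xi_j\sum_{i<j}a_{ij}\xi_i .
\]
The variables $\xi_i^2-1$ and $\xi_i\xi_j$ $(i<j)$ are centered and pairwise
uncorrelated, with variances $2+\Delta$ and $1$. This gives (\ref{var}).
Applying (\ref{burk}) to the outer and then to the inner sum gives
$\|V\|_{L^4}\le C\|A\|$.

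Let $\omega(t)$ be the supremum of $E[Q^2;t|Q|>1]$ over all $n$ and all $A$ with
$\|A\|\le1$. It is bounded and nondecreasing, and (\ref{ui}) holds by scaling.
Given $\eta>0$, write $\xi^2-1=g(\xi)+h(\xi)$, where both terms are centered,
$g$ is bounded and $Eh(\xi)^2\le\eta$. If $\|A\|\le1$, then
$R=\sum_ia_{ii}h(\xi_i)$ has $ER^2\le\eta$, and $Q-R=\sum_ia_{ii}g(\xi_i)+V$ has
fourth moment at most $C_\eta$ by (\ref{burk}). By the Cauchy--Schwarz and
Chebyshev inequalities,
\[
E[Q^2;t|Q|>1]\le2\eta+2\big(C_\eta P(t|Q|>1)\big)^{1/2}\le2\eta+C'_\eta t .
\]
Hence $\limsup_{t\to0}\omega(t)\le2\eta$ for every $\eta>0$.
\end{pf}

\begin{lem}\label{sum}
For $k\le p$, let the symmetric $n\times n$ matrix $A_k$ be a function of
$x_1,\dots,x_{k-1}$ with $E\|A_k\|^2<\infty$, and put $Q_k=x_k'A_kx_k-\tr A_k$.
\begin{itemize}
\item[(i)] If $\max_k\|A_k\|\toP0$, $\sum_k\|A_k\|_d^2\toP0$ and
$\sum_k\|A_k\|^2\toP a$ for a constant $a>0$, then
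$\sum_kQ_k\toD\mathcal{N}(0,2a)$.
\item[(ii)] If $\|A_k\|^2\le C/n$ for all $k$, then $\max_k|Q_k|\toP0$ and
\[
\sum_kQ_k^2-\sum_k\big(2\|A_k\|^2+\Delta\|A_k\|_d^2\big)\toP0 .
\]
\end{itemize}
\end{lem}

\begin{pf}
We apply Lemma \ref{one} conditionally. The $Q_k$ are martingale differences
with $E_{k-1}Q_k^2=2\|A_k\|^2+\Delta\|A_k\|_d^2$, and
\begin{equation}\label{lind}
\sum_kE_{k-1}[Q_k^2;|Q_k|>\delta]\le
\omega\Big(\max_k\|A_k\|/\delta\Big)\sum_k\|A_k\|^2 .
\end{equation}
So (i) follows from the martingale CLT. In case (ii), (\ref{lind}) shows that
$\lambda_n=\sum_kE[Q_k^2;|Q_k|>\delta]\to0$, whence
$P(\max_k|Q_k|>\delta)\le\lambda_n/\delta^2\to0$. Split $Q_k^2$ according to
whether $|Q_k|>\delta$, and use the orthogonality of martingale differences for
the bounded parts. Since $\sum_kEQ_k^2\le C$,
\[
E\Big|\sum_k(Q_k^2-E_{k-1}Q_k^2)\Big|
\le2\lambda_n+\Big(\sum_kE[Q_k^4;|Q_k|\le\delta]\Big)^{1/2}
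\le2\lambda_n+C\delta .
\]
Let $n\to\infty$ and then $\delta\to0$.
\end{pf}

The last lemma is needed only for the CLRT, so suppose $y<1$. Let $P_k$ be the
orthogonal projection of $\mathbb{R}^n$ onto $\{\one,x_1,\dots,x_{k-1}\}^\perp$.
Its rank $r_k=\tr P_k$ may be random, but for $k\le p$ we always have
$r_k\ge n-k\ge n/C$.

\begin{lem}\label{diag}
If $y<1$, then $E\|P_k-(r_k/n)I_n\|_d^2\le C$ for all $k\le p$.
\end{lem}

\begin{pf}
For $P_1=H$ the left side is zero. We prove the bound for $P_{k+1}$, where
$1\le k<p$. With $w=P_kx_k$ we have $P_k-P_{k+1}=ww'/|w|^2$, read as $0$ if
$w=0$. In particular $\|P_k-P_{k+1}\|_d\le1$. The rows of $P_k$ have length at
most $1$ and $\|P_k\|^2=r_k$. So by Lemma \ref{one}, $E_{k-1}w_i^4\le C$, and
$|w|^2=x_k'P_kx_k$ has conditional mean $r_k$ and conditional variance at most
$Cr_k$. By Chebyshev's inequality,
\[
E\|P_k-P_{k+1}\|_d^2\le
P\big(|w|^2<r_k/2\big)+E\Big[\frac4{r_k^2}\sum_iw_i^4\Big]\le\frac Cn .
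\]
Now $P_{k+1}$ is a symmetric function of $x_1,\dots,x_k$, and omitting $x_k$
turns it into $P_k$. Apply the Efron--Stein inequality to each diagonal entry,
with $Z_j$ the entry obtained by omitting $x_j$. This gives
\[
\sum_i\Var\big((P_{k+1})_{ii}\big)\le k\,E\|P_k-P_{k+1}\|_d^2\le C .
\]
A permutation of the $n$ coordinates preserves $\one$ and the joint law of the
$x_j$. Hence the diagonal entries of $P_{k+1}$ have a common mean $c$, and the
left side equals $E\|P_{k+1}-cI_n\|_d^2$. Replacing $c$ by the average
$r_{k+1}/n$ of these entries can only decrease the sum of squares.
\end{pf}

\subsection{Proof of Theorem \ref{lrt}}
Put $\ell=-\log(1-y)$ and
\[
\varepsilon_k=\frac{x_k'P_kx_k}{r_k}-1,\qquad A_k=\frac HN-\frac{P_k}{r_k}.
\]
Since $\|P_k/r_k\|^2=1/r_k\le C/n$, Lemma \ref{sum}(ii) applies to the matrices
$P_k/r_k$ and gives $\max_k|\varepsilon_k|\toP0$. Thus the event
$\Omega_n=\{\max_k|\varepsilon_k|\le1/2\}$ has probability tending to one. On
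$\Omega_n$ no $P_kx_k$ vanishes, so $r_k=n-k$ for all $k\le p$. In particular
\begin{equation}\label{harm}
\sum_k1/r_k\toP\ell .
\end{equation}
Gram--Schmidt orthogonalization turns $Hx_1,\dots,Hx_p$, whose Gram matrix is
$NS_n$, into $P_1x_1,\dots,P_px_p$. Hence
$\det(NS_n)=\prod_k|P_kx_k|^2=\prod_kr_k(1+\varepsilon_k)$. As
$x_k'A_kx_k=s_{kk}-1-\varepsilon_k$, we obtain on $\Omega_n$
\begin{equation}\label{split}
pL_n=\sum_kx_k'A_kx_k+\sum_k\big(\varepsilon_k-\log(1+\varepsilon_k)\big)
+\sum_k\log\frac{n-1}{n-k}.
\end{equation}

\emph{The first sum.} We have $\tr A_k=0$. Since $HP_k=P_k$ and $H/N$ has
constant diagonal $1/n$,
\[
\|A_k\|^2=\frac1{r_k}-\frac1N\le\frac Cn,\qquad
\|A_k\|_d^2=\frac1{r_k^2}\Big\|P_k-\frac{r_k}nI_n\Big\|_d^2 .
\]
So $\sum_k\|A_k\|^2\toP\ell-y>0$ by (\ref{harm}), and
$E\sum_k\|A_k\|_d^2\le C/n$ by Lemma \ref{diag}. By Lemma \ref{sum}(i), the
first sum converges in distribution to
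$\mathcal{N}(0,2\ell-2y)=\mathcal{N}(0,v)$.

\emph{The second sum.} The diagonal entries of $P_k/r_k$ are $1/n-(A_k)_{ii}$
and $\tr A_k=0$, so $\|P_k/r_k\|_d^2=1/n+\|A_k\|_d^2$. Lemma \ref{sum}(ii) and
(\ref{harm}) now give $\sum_k\varepsilon_k^2\toP2\ell+\Delta y$. On $\Omega_n$
the second sum differs from $\frac12\sum_k\varepsilon_k^2$ by at most
$\max_k|\varepsilon_k|\sum_k\varepsilon_k^2$. It therefore tends to
$\ell+\Delta y/2$ in probability.

\emph{The third sum.} The function $\phi(t)=-\log(1-t)$ has a second derivative
bounded on $[0,y_n]$, uniformly in $n$. By the trapezoidal rule, the third sum
equals
\begin{align*}
p\log\Big(1-\frac1n\Big)+\sum_k\phi\Big(\frac kn\Big)
&=-y+n\int_0^{y_n}\phi(t)\,dt+\frac{\phi(y_n)}2+o(1)\\
&=p\big(1+(1/y_n-1)\log(1-y_n)\big)-y+\frac\ell2+o(1).
\end{align*}

Since $(\ell+\Delta y/2)+(\ell/2-y)=m$, Theorem \ref{lrt} follows from
(\ref{split}) and Slutsky's theorem. \hfill$\Box$

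\subsection{Proof of Theorem \ref{mo}}
Put $h_{jk}=s_{jk}^2-s_{jj}s_{kk}/N$. Expanding the traces gives
\begin{equation}\label{splitW}
pW_n=\Big[\sum_k(s_{kk}-1)^2-\frac1N\sum_ks_{kk}^2-p\kappa_n\Big]+\sum_kQ_k,
\qquad Q_k=2\sum_{j<k}h_{jk}.
\end{equation}
Lemma \ref{sum}(ii), with every matrix equal to $H/N$, gives
$\sum_k(s_{kk}-1)^2\toP(2+\Delta)y$. By (\ref{var}), $E(s_{kk}-1)^2\le C/n$, and
so
\begin{equation}\label{skk}
E|s_{kk}^2-1|\le Cn^{-1/2},\qquad E|h_{kk}-1|\le Cn^{-1/2}.
\end{equation}
Hence the bracket in (\ref{splitW}) tends to $(2+\Delta)y-y-(1+\Delta)y=0$ in
probability.

For the remaining sum, define
\[
z_j=\frac{Hx_j}{\sqrt N},\qquad T_j=z_jz_j'-s_{jj}\frac HN,\qquad
A_k=\frac2N\sum_{j<k}T_j .
\]
The $T_j$ are independent and identically distributed, with $ET_j=0$ and
$\tr T_j=0$. From $z_j'z_k=s_{jk}$ and $Hz_j=z_j$ we get, for all $j$ and $k$,
\[
h_{jk}=\tr(T_jT_k)=x_k'T_jx_k/N .
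\]
Consequently $\tr A_k=0$,
\begin{equation}\label{self}
Q_k=x_k'A_kx_k\qquad\text{and}\qquad
\|A_k\|^2=\frac4{N^2}\sum_{j<k}(h_{jj}+Q_j).
\end{equation}
We check the conditions of Lemma \ref{sum}(i). By independence,
$E\|A_k\|^2=4(k-1)N^{-2}Eh_{11}\le C/n$. The $Q_j$ are martingale differences,
so (\ref{var}) gives $E(\sum_{j<k}Q_j)^2\le C$. By (\ref{skk}) and (\ref{self}),
\[
E\sum_k\Big|\,\|A_k\|^2-\frac{4(k-1)}{N^2}\Big|\le Cn^{-1/2}.
\]
This yields both $\max_k\|A_k\|\toP0$ and $\sum_k\|A_k\|^2\toP2y^2$.

Finally, the diagonal entries of $T_1$ are the numbers $z_{1i}^2$ minus their
average $s_{11}/n$. So $E\|T_1\|_d^2\le\sum_iEz_{1i}^4\le C/n$ by Lemma
\ref{one}, and by independence
\[
E\sum_k\|A_k\|_d^2=\sum_k\frac{4(k-1)}{N^2}E\|T_1\|_d^2\le\frac Cn .
\]
Lemma \ref{sum}(i) gives $\sum_kQ_k\toD\mathcal{N}(0,4y^2)$, and Theorem
\ref{mo} follows from (\ref{splitW}). \hfill$\Box$

\end{document}
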